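# How many superpixels does quickshift find in a flat image?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickshift splits even a monochrome noisy image into many superpixels. Their number has so far been computed only for a surrogate algorithm, with independent density estimates and no color in the distance. We determine it to first order for the algorithm itself as the kernel size $k_s$ grows, for every maximal distance $d_m$ and every noise level $\sigma\le k_s/5$. The count is the sum of an explicit color term and a geometric term. The geometric term agrees with the surrogate when $d_m\ll k_s^{9/11}$, is smaller by a factor $\pi$ when $k_s^{9/11}\ll d_m\ll k_s$, and is governed by a Gaussian field when $d_m$ is proportional to $k_s$. A law of large numbers then justifies scaling both hyperparameters with the side of the image.

## 1 INTRODUCTION

Quickshift (Vedaldi and Soatto, 2008) builds superpixels by hill climbing. Each pixel receives a density estimate at scale $k_s$. It then points to the closest pixel of larger density, unless that pixel is more than $d_m$ away. The trees of this forest are the superpixels. Their number matters in applications such as LIME (Ribeiro et al., 2016), but the user cannot set it directly.

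Garreau (2022) computed this number on a flat image with Gaussian noise, after making two changes to the algorithm. The dependent density estimates $P$ are replaced by independent variables $Q$, and the color difference is removed from the distance. His Theorem 3.2 then gives one local maximum per $n$ pixels, where $n$ is the size of the search window (about $\pi d_m^2$ if $d_m\le 3k_s$). He left open the analysis of the original algorithm, especially for small $d_m$, and the justification for replacing $P$ by $Q$.

### 1.1 Summary of the paper

We undo both changes. Our main result (Theorem 3.1) is that, as $k_s\to\infty$, the number of superpixels per pixel is asymptotic to
$$\frac{\Phi}{n}+J .$$
The factor $\Phi$ accounts for the dependence between density estimates, and the explicit integral $J$ accounts for the colors. The surrogate corresponds to $\Phi=1$ and $J=0$. There are three consequences.

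- **Replacing $P$ by $Q$ is correct for $d_m\ll k_s^{9/11}$, and this exponent cannot be raised.** For $k_s^{9/11}\ll d_m\ll k_s$ we have $\Phi=1/\pi$.
- **Color is negligible when $d_m\to\infty$ and $\sigma=O(d_m)$.** For stronger noise it can replace the $d_m^{-2}$ law by a $d_m^{-5}$ law, up to a logarithm (Proposition 3.1).
- **If $d_m/k_s\to\lambda>0$, a large $H\times W$ flat image has about $\Lambda(\lambda)HW/k_s^2$ superpixels**, where $\Lambda$ does not depend on the noise level (Corollary 3.1).

Section 2 describes the algorithm. Section 3 states the results and sketches the main argument. Complete proofs are in the supplementary material.

### 1.2 Related work

Consistency results for quickshift and density peak clustering concern samples from a density with isolated modes (Jiang, 2017; Verdinelli and Wasserman, 2018; Zhang and Chen, 2026). Jiang et al. (2018) change the algorithm to reduce oversegmentation. Geshkovski et al. (2024) count the modes of a one-dimensional Gaussian kernel estimator. To our knowledge, Garreau (2022) gives the only previous count for flat images.

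We borrow several ideas. Our expansion of the density is a variant of Garreau's Hájek projection, with the central color frozen instead of averaged. The value $1/n$ is the lattice form of the retention probability in the second hard-core model of Matérn (1960). Leuridan (2010) found the intensity of the points where a Brownian motion is extremal over a window. Pitman and Tang (2018) relate that intensity to the law of the argmin, and we use the same relation in the plane. Our argmin limits follow the approach of Kim and Pollard (1990).

## 2 QUICKSHIFT: A REMINDER

We write $k=k_s$ and $d=d_m\in(0,\infty]$. The image has $H\times W$ pixels $x\in\mathbb Z^2$, with colors $\xi_x\in\mathbb R^3$. The Euclidean norm is $|\cdot|$, and $|S|$ is the area of a planar set $S$.

### 2.1 Density estimation

Let $C=\{y\in\mathbb Z^2:\|y\|_\infty\le 3k\}$. Put $\delta_y=e^{-|y|^2/(2k^2)}$ for $y\in C$, $\delta_y=0$ otherwise, and $\Delta=\sum_y\delta_y$. The density estimate is
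$$P_x=\sum_{y}\delta_y\exp\Big(-\frac{|\xi_x-\xi_{x+y}|^2}{2k^2}\Big),$$
where only pixels inside the image are summed. This is Eq. (2) of Garreau (2022). As in his analysis, we omit the small tie-breaking noise added by implementations.

For Gaussian colors, ties have probability zero. Indeed, $P_x-P_{x'}$ is analytic in the colors, and it is nonzero when $\xi_x$ is very large and all other colors are equal.

### 2.2 Graph construction

Two distinct pixels $x,x'$ are *neighbors* if
$$x'-x\in C\quad\text{and}\quad |x-x'|^2+|\xi_x-\xi_{x'}|^2\le d^2 .$$
Each pixel points to its closest neighbor of larger density, and is a *root* if it has none. Densities increase along edges, so every superpixel contains exactly one root.

Let $K$ be the number of superpixels and $N_R$ the number of roots in a set $R$ of pixels. The *search window* is
$$E=\{y\in C:|y|\le d\},\qquad n=\#E .$$

## 3 HOMOGENEOUS PATCHES

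We keep the model of Garreau (2022).

**Assumption 3.1 (Flat image).** $\xi_x=c_0+\sigma Z_x$, where the $Z_x$ are i.i.d. $\mathcal N(0,\mathrm I_3)$, $c_0\in\mathbb R^3$, and $0<\sigma\le k/5$.

Whether a pixel is a root depends only on the colors within sup-distance $6k$ of it. All pixels farther than $6k$ from the border therefore have the same probability $\rho$ of being a root. To study $\rho$, we extend the image to $\mathbb Z^2$. Below, $Z$ is a standard Gaussian vector of $\mathbb R^3$, with density $\phi$.

### 3.1 Density estimation beyond the main term

Put $t=\sigma^2/k^2\le 1/25$ and $h(z)=(1-e^{-t|z|^2/2})/t$. Then
$$P_x=\Delta(1-tU_x),\qquad U_x=\frac1\Delta\sum_y\delta_y\,h(Z_x-Z_{x+y}),$$
so maxima of $P$ are minima of $U$. A Gaussian integral gives $\mathbb E\,h(z-Z)=m+F(|z|)$, where
$$m=\mathbb E\,h(Z),\qquad F(q)=\frac{1-e^{-tq^2/(2+2t)}}{t(1+t)^{3/2}} .$$
Garreau's surrogate is $Q_x=\Delta\big(1-tm-tF(|Z_x|)\big)$. The next term of the expansion is the moving average
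$$V_x=\frac1\Delta\sum_y\delta_y\big(h(Z_{x+y})-m\big).$$

**Lemma 3.1 (Expansion of the density).** *Under Assumption 3.1, write $U_x=m+F(|Z_x|)+V_x+e_x$. For every $p\ge2$ there is a constant $C_p$, depending only on $p$, such that for $k\ge1$,*
$$\|V_x\|_p+\|e_x\|_p+\big\|e_x/|Z_x|\big\|_p\le C_p/k .$$

By a union bound, $P$ is uniformly close to $Q$ on polynomially many pixels. This is not enough for counting roots, because roots are extreme values. The smallest of $k^2$ copies of $F(|Z|)$ has order $k^{-4/3}$, while $V$ has order $k^{-1}$. Thus **in a window of side $k$, it is $V$ and not $Q$ that locates the maximum.**

### 3.2 Limiting quantities

Let $D$ be the closed unit disk. Let $B(u)=B_1(u_1)+B_2(u_2)$, where $B_1,B_2$ are independent two-sided standard Brownian motions. For $\theta\ge0$, define
$$f(\theta)=\int_0^\infty \mathbb E\exp\Big(-\int_D\big(\eta-\theta B(u)\big)_+^{3/2}\,\mathrm du\Big)\,\frac32\sqrt\eta\;\mathrm d\eta .$$
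Note that $f(0)=1/\pi$.

Next, let $\Xi$ be a white noise on $\mathbb R^2$. Let $G$ be the continuous version of
$$G(u)=\int g(v-u)\,\Xi(\mathrm dv),\qquad g(v)=e^{-|v|^2/2}\,\mathbf 1_{\|v\|_\infty\le3}.$$
For $\lambda\in(0,\infty]$, put $\mathcal W_\lambda=\{u\in[-3,3]^2:|u|\le\lambda\}$. Let $\Lambda(\lambda)$ be the mean number, per unit area, of points $u$ that are the strict minimum of $G$ on $u+\mathcal W_\lambda$. Lemma B.1 shows that $f$ and $\Lambda$ are positive and finite.

We also need the constants $\alpha_j=\int_{-3}^3e^{-js^2/2}\,\mathrm ds$ for $j=1,2$, and
$$v_t=\operatorname{Var}h(Z)=\frac{(1+2t)^{-3/2}-(1+t)^{-3}}{t^2},\qquad 
\kappa_t=\frac{\sqrt{2\alpha_2v_t}}{e^{9/2}\alpha_1^2}\Big(\frac4{3\sqrt\pi}\Big)^{2/3}(1+t)^{5/2}.$$
Both extend to positive continuous functions on $[0,1/25]$, with $v_0=3/2$.

Finally, the *color term* is
$$J=\int_{\mathbb R^3}\prod_{y\in E\setminus\{0\}}\big(1-p_y(z)\big)\,\phi(z)\,\mathrm dz-\frac1n,$$
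where
$$p_y(z)=\mathbb P\big(|Z|<|z|,\ |y|^2+\sigma^2|Z-z|^2\le d^2\big).$$
Without the second constraint in $p_y$, the integral would equal $1/n$. Hence $J\ge0$.

### 3.3 Average number of roots in flat regions

**Theorem 3.1 (Average number of roots).** *Suppose that Assumption 3.1 holds and that $(k,d,\sigma)$ follows a sequence with $k\to\infty$. Uniformly over sets $R$ at distance greater than $6k$ from the border,*
$$\mathbb E[N_R]=(1+o(1))\cdot\#R\cdot\Big(\frac\Phi n+J\Big),$$
*where*
$$\Phi=\begin{cases}
1&\text{if } d\ll k^{9/11},\\
\pi f(\theta)&\text{if } \kappa_t\,d^{11/6}k^{-3/2}\to\theta\in(0,\infty),\\
1/\pi&\text{if } k^{9/11}\ll d\ll k,\\
|\mathcal W_\lambda|\,\Lambda(\lambda)&\text{if } d/k\to\lambda\in(0,\infty].
\end{cases}$$

Every sequence has a subsequence in one of these four cases, so the theorem covers all of Assumption 3.1, including bounded $d$. The next result compares the two terms.

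**Proposition 3.1 (Size of the color term).** *In the setting of Theorem 3.1:*

*(i) If $d\to\infty$ and $\sigma=O(d)$, then $J=o(1/n)$.*

*(ii) If $\sigma\to\infty$ and $\sigma^{3/5}\ll d\ll\sigma/\sqrt{\log\sigma}$, then*
$$J\sim\frac{15}{\pi}\,\frac{\sigma^3}{d^5}\sqrt{2\log\frac{d^5}{\sigma^3}}\ \gg\ \frac1n .$$

*Sketch of the proof of Theorem 3.1.* Ignore the colors at first, and take $1\ll d\ll k$. In a disk of radius $d$, the smallest values of $F(|Z_x|)$ form a Poisson process at height $d^{-4/3}$.

Moving the truncated kernel adds and removes strips of pixels. As a result, $V$ varies like $d^{1/2}k^{-3/2}B$ across the disk. The two heights agree when $d\asymp k^{9/11}$.

Above this threshold, the count is that of the window minima of $B$. A point minimizes $B$ over the unit disk around it exactly when each coordinate minimizes its own Brownian motion over an interval of radius one. Each coordinate contributes an intensity $1/\pi$. This gives $1/(\pi^2d^2)$ roots per pixel instead of $1/(\pi d^2)$. When $d\gtrsim k$, the limit of $V$ is $G$.

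The color constraint adds roots whose color is atypical. For these pixels, the orders given by $P$ and $Q$ nearly coincide, which produces $J$. ∎

**Remark 3.1.** We have $\lambda^2\Lambda(\lambda)\to1/\pi^2$ as $\lambda\to0$. To see this, take $\lambda_j\to0$, $\sigma=1$ and $d_j=\lambda_jk_j$. Choose $k_j$ so large that $d_j\ge jk_j^{9/11}$ and that $n\rho$ is within $1/j$ of $\pi\lambda_j^2\Lambda(\lambda_j)$, then apply the third case of the theorem. So the surrogate also has the wrong constant for every sufficiently small fixed ratio $d/k$.

**Remark 3.2.** The constant $\kappa_0\approx3.4\times10^{-3}$ is small, and the two middle cases require kernels far larger than those used in practice. The case relevant to rescaling an image is the last one.

### 3.4 Counting superpixels

The estimate extends to the actual number of superpixels, border included.

**Corollary 3.1 (Law of large numbers).** *In any of the four cases of Theorem 3.1, suppose that $d\to\infty$, $\sigma=O(d)$ and $\min(H,W)\gg k(\log k)^{3/2}$. Then $nK/(HW)\to\Phi$ in $L^2$. In particular, if $d/k\to\lambda\in(0,\infty]$, then for every noise level $\sigma\le k/5$,*
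$$\frac{k^2K}{HW}\longrightarrow\Lambda(\lambda)\quad\text{in }L^2 .$$

In the proportional case, **multiplying $H$, $W$, $k_s$ and $d_m$ by a common factor leaves the number of superpixels asymptotically unchanged.** This is the rule proposed by Garreau (2022), now proved on flat images for the true density and the true distance.

## 4 CONCLUSION

On a flat image, the number of quickshift superpixels is the sum of a geometric term and a color term, and we have identified both to first order. The independent surrogate predicts the right joint scaling in $(k_s,d_m)$, but not always the right constant.

Our results come without rates, and they do not cover a fixed tie-breaking noise. We also have no closed form for $\Lambda$. Without truncation of the kernel, $G$ would be smooth, with $1/(4\sqrt3\pi)$ local minima per unit area (Longuet-Higgins, 1957). At the default ratio $\lambda=2$, the surrogate predicts $1/(4\pi)$. This suggests that it overcounts there too, but we have not proved it.

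## References

- D. Garreau. How to scale hyperparameters for quickshift image segmentation. *AISTATS*, 2022. arXiv:2201.09286.
- B. Geshkovski, P. Rigollet and Y. Sun. On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080, 2024.
- H. Jiang. On the consistency of Quick Shift. *NeurIPS*, 2017.
- H. Jiang, J. Jang and S. Kpotufe. Quickshift++: provably good initializations for sample-based mean shift. *ICML*, 2018.
- J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.
- C. Leuridan. Un processus ponctuel associé aux maxima locaux du mouvement brownien. *Probability Theory and Related Fields*, 2010. arXiv:1004.5530.
- M. S. Longuet-Higgins. Statistical properties of an isotropic random surface. *Philosophical Transactions of the Royal Society A*, 250, 1957.
- B. Matérn. *Spatial Variation*. 1960.
- J. Pitman and W. Tang. The argmin process of random walks, Brownian motion and Lévy processes. *Electronic Journal of Probability*, 23, 2018.
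- M. T. Ribeiro, S. Singh and C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. *KDD*, 2016.
- A. Vedaldi and S. Soatto. Quick shift and kernel methods for mode seeking. *ECCV*, 2008.
- I. Verdinelli and L. Wasserman. Analysis of a mode clustering diagram. *Electronic Journal of Statistics*, 12, 2018.
- Y. Zhang and Y.-C. Chen. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.

# Supplementary material

Section A studies the density estimates. Section B counts their local maxima when the color constraint is ignored. Section C restores that constraint and proves Theorem 3.1 and Proposition 3.1. Section D proves Corollary 3.1.

All statements concern limits, so we may pass to subsequences. Bounded $d$ is treated in Section C.3. Elsewhere $d\to\infty$, and we are in one of two situations:

- **(S)** $d/k\to0$. We set $\ell=d$ and $\mathcal W=D$.
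- **(P)** $d/k\to\lambda\in(0,\infty]$. We set $\ell=k$ and $\mathcal W=\mathcal W_\lambda$.

Put $L_s=\mathbb Z^2\cap s\ell\mathcal W$. For large $k$ we have $\ell\le k$, $\ell\lesssim d$ and $n\sim\ell^2|\mathcal W|$. For each fixed $\beta\in(0,1)$, eventually $L_{1-\beta}\subset E\subset L_{1+\beta}$.

The constant $c>0$ and the constants in $\lesssim$ may depend on the sequence and on fixed parameters such as $p,s,\beta,T$, but not on the position in the sequence.

## A DENSITY ESTIMATES

### A.1 Proof of Lemma 3.1

For independent centered variables $Y_i$ and $p\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_iY_i\Big\|_p\lesssim\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}.\tag{1}$$
Riemann sums give $\Delta\sim\alpha_1^2k^2$ and $\sum_y\delta_y^2\lesssim k^2$. Since $0\le h(z)\le|z|^2/2$, Eq. (1) yields $\|V_x\|_p\lesssim1/k$. Next,
$$e_x=\frac1\Delta\sum_y\delta_y\big[h(Z_x-Z_{x+y})-h(Z_{x+y})-F(|Z_x|)\big].$$
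Condition on $Z_x=z$. The brackets with $y\ne0$ are independent and centered. The function $h$ is even, $|\nabla h(z')|\le|z'|$ and $F(q)\le q^2/2$. Each of these brackets is therefore at most $|z|(|Z_{x+y}|+2|z|)$ in absolute value. The bracket with $y=0$ is at most $|z|^2$ in absolute value.

By (1), the conditional $L^p$ norm of $e_x$ is $\lesssim|z|(1+|z|)/k$. Integrating over $z$ gives both bounds on $e_x$. All constants here depend only on $p$. ∎

### A.2 A good event

Since $t\le1/25$,
$$F'(q)=(1+t)^{-5/2}q\,e^{-tq^2/(2+2t)}\ge0.9\,q\,e^{-q^2/52}.\tag{2}$$
In particular, $F(q)\ge\min(q,1)^2/3$. Let $\omega=\ell^{1/100}/k$, and let $\Omega$ be the event that
$$|V_x|+|e_x|\le\omega\quad\text{and}\quad|e_x|\le\omega|Z_x|\qquad\text{whenever }\|x\|_\infty\le6\ell .$$
Lemma 3.1 with $p=500$ and a union bound give $\mathbb P(\Omega^c)\lesssim\ell^{-3}$.

### A.3 Gaussian and Poisson limits

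Define two vertical scales $a,b>0$ by
$$a=\Big(\frac{3\sqrt\pi}4\Big)^{2/3}(1+t)^{-5/2}\ell^{-4/3},\qquad 
b^2=\frac{v_t}{\alpha_1^4}\times\begin{cases}2e^{-9}\alpha_2\,\ell/k^3&\text{in (S)},\\ 1/k^2&\text{in (P)}.\end{cases}$$
In both situations $b^2\asymp\ell/k^3$. The ratio $\theta_k=b/a$ equals $\kappa_td^{11/6}k^{-3/2}$ in (S), and tends to infinity in (P).

Set $\eta_x=F(|Z_x|)/a$. Let $Y_k$ be the bilinear interpolation of $Y_k(x/\ell)=(V_x-V_0)/b$.

**Lemma A.1 (Gaussian limit).** *In $C([-6,6]^2)$, $Y_k$ converges in law to $B$ in (S), and to $G-G(0)$ in (P).*

*Proof.* We have $\operatorname{Var}(V_x-V_{x'})=v_t\Delta^{-2}\Gamma(x-x')$, where
$$\Gamma(x)=\sum_y(\delta_{y-x}-\delta_y)^2 .$$
The indices in $C\cap(C+x)$ contribute $O(|x|^2)$. The symmetric difference of $C$ and $C+x$ has $O(k|x|)$ points. Hence $\Gamma(x)\lesssim k|x|$ for $|x|\lesssim k$. By (1),
$$\mathbb E|Y_k(u)-Y_k(v)|^6\lesssim|u-v|^3,$$
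first on the grid and then for the interpolation. The Kolmogorov–Chentsov criterion gives tightness.

In (P), Riemann sums give $k^{-2}\Gamma(x)\to\int(g(v-u)-g(v))^2\,\mathrm dv$ when $x/k\to u$. This is the variance of $G(u)-G(0)$.

In (S), take $|x|\lesssim\ell=o(k)$. Up to $O(|x|^2)$ corner points, the symmetric difference consists of two vertical strips of width $|x_1|$ and two horizontal strips of width $|x_2|$. On a vertical strip, the summand is $(1+o(1))e^{-9}e^{-y_2^2/k^2}$, and similarly on a horizontal one. Thus
$$\Gamma(x)=(2e^{-9}\alpha_2+o(1))\,k\|x\|_1+O(|x|^2).$$
The variance of $Y_k(u)-Y_k(v)$ therefore tends to $\|u-v\|_1$, which is the variance of $B(u)-B(v)$.

Since $Y_k(0)=0$, these variances determine the limiting covariances. Each $Y_k(u)$ is a linear combination of the i.i.d. variables $h(Z_x)-m$, whose moments are bounded and whose variance is bounded below. Its coefficients are $O(1/(k^2b))=o(1)$. Lyapunov's theorem gives convergence of the finite-dimensional distributions. ∎

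As $q\to0$, $F(q)\sim(1+t)^{-5/2}q^2/2$ uniformly in $t$. Our choice of $a$ then gives
$$\ell^2\,\mathbb P(\eta_0\le T)\to T^{3/2}\qquad\text{for every }T>0.\tag{3}$$
Let $\Pi$ be a Poisson process on $\mathbb R^2\times[0,\infty)$ with intensity $\mathrm du\,\frac32\sqrt\eta\,\mathrm d\eta$, independent of $B$.

**Lemma A.2 (Joint limit).** *In (S), fix $s\in(0,2)$ and put $\Pi_k=\{(x/\ell,\eta_x):x\in L_s\}$. Then $(Y_k,\Pi_k)$ converges in law to $(B,\Pi)$, with $\Pi$ restricted to $s\mathcal W\times[0,\infty)$ and the vague topology on point measures.*

*Proof.* The $\eta_x$ are i.i.d., so (3) gives the Poisson limit. It remains to prove asymptotic independence.

Fix $T$, and let $\mathcal S=\{z:F(|z|)\le aT\}$. Take two independent copies $Z',Z''$ of the Gaussian field. Set $Z_x=Z''_x$ if $x\in L_s$ and at least one of $Z'_x,Z''_x$ is in $\mathcal S$. Set $Z_x=Z'_x$ otherwise. Checking subsets of $\mathcal S$ and of its complement separately shows that the $Z_x$ are i.i.d. standard Gaussian.

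The points of $\Pi_k$ of height at most $T$ are functions of $Z''$ alone. If $V'$ is built from $Z'$, then by (3),
$$\mathbb E\sup_x|V_x-V'_x|\lesssim\Delta^{-1}\,\#L_s\,\mathbb P(Z\in\mathcal S)\lesssim k^{-2}=o(b).$$
So $Y_k$ is uniformly within $o_{\mathbb P}(1)$ of a function of $Z'$ alone. Since $T$ is arbitrary, the limits are independent. ∎

## B LOCAL MAXIMA WITHOUT THE COLOR CONSTRAINT

Along a subsequence, $\theta_k\to\theta\in[0,\infty]$. Define a limit field $X$ as follows.

- In (S) with $\theta<\infty$, set $X(u)=\eta+\theta B(u)$ for $(u,\eta)\in\Pi$, and $X=+\infty$ elsewhere.
- In (S) with $\theta=\infty$, set $X=B$.
- In (P), set $X=G$.

Call $u$ an *$s$-minimum* if $X(u)<X(v)$ for all $v\ne u$ in $u+s\mathcal W$. The law of $X$ is translation invariant up to additive constants, so the $s$-minima form a stationary point process. No two of them differ by a vector of $s\mathcal W$, so their intensity $\iota(s)$ is finite.

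Almost surely, $X$ has a unique minimizer $\hat u_s$ on $s\mathcal W$. In the Poisson case, finitely many points lie below each level and their heights have a continuous law. In the Gaussian cases, we use Lemma 2.6 of Kim and Pollard (1990): almost surely, a continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, does not attain its supremum at two points.

Let $0<\epsilon<s$, and recall that $\mathcal W$ is convex and symmetric. An $(s+\epsilon)$-minimum in $\epsilon\mathcal W$ must equal $\hat u_s$. Conversely, if $\hat u_s\in\epsilon\mathcal W$, then $\hat u_s$ is an $(s-\epsilon)$-minimum. Taking expectations gives
$$\epsilon^2|\mathcal W|\,\iota(s+\epsilon)\le\mathbb P(\hat u_s\in\operatorname{int}\epsilon\mathcal W)\le\mathbb P(\hat u_s\in\epsilon\mathcal W)\le\epsilon^2|\mathcal W|\,\iota(s-\epsilon).\tag{4}$$

### B.1 The limiting intensities

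**Lemma B.1 (Intensity of window minima).** *The function $\iota$ is positive and continuous. In the three cases above, $\iota(1)$ equals $f(\theta)$, $1/\pi^2$ and $\Lambda(\lambda)$, respectively.*

*Proof.* **Poisson case.** By the Mecke formula and the stationarity of the increments of $B$, $\iota(s)$ is the integral defining $f(\theta)$, with $sD$ in place of $D$. This is positive. It is continuous in $s$ by dominated convergence, since it is finite for every smaller $s$.

**Brownian case.** The disk $sD$ contains the two axis segments of half-length $s$, and is contained in $[-s,s]^2$. So $u$ is an $s$-minimum exactly when, for $i=1,2$, $u_i$ is the strict minimum of $B_i$ on $[u_i-s,u_i+s]$. The $s$-minima are thus the product of two independent stationary point processes on the line.

Each factor has intensity $1/(\pi s)$, as found by Leuridan (2010). Indeed, the one-dimensional form of (4) and the arcsine law place this intensity between $\frac1{\pi\epsilon}\arcsin\frac\epsilon{s+\epsilon}$ and $\frac1{\pi\epsilon}\arcsin\frac{\epsilon}{s-\epsilon}$ for all small $\epsilon$. Hence $\iota(s)=1/(\pi s)^2$.

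**The field $G$.** Here $\iota(1)=\Lambda(\lambda)$ by definition. For a closed axis-parallel square $S$, put
$$O=(S+s\mathcal W+[-3,3]^2)\setminus(S+[-3,3]^2),\qquad\chi=\Xi(O).$$
Write $G=G'+\chi\psi$, with $\psi(v)=|O|^{-1}\int_Og(v'-v)\,\mathrm dv'$. Then $G'$ is independent of $\chi$. The function $\psi$ is continuous and vanishes on $S$. It is positive on $(S+s\mathcal W)\setminus S$, because for such $v$ the square $v+[-3,3]^2$ meets $O$ in a set of positive area.

For positivity, choose $S$ centered at $0$ and inside $\operatorname{int}\epsilon\mathcal W$. Given $G'$, we have $\hat u_s\in\epsilon\mathcal W$ for all large values of $\chi$. By (4), $\iota(s-\epsilon)>0$.

For continuity, it suffices to show that almost surely no point $u$ is an $s'$-minimum for every $s'<s$ and for no $s'>s$. By continuity of $G$, such a point satisfies
$$G(u)=\min_{u+s\partial\mathcal W}G.\tag{5}$$
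Choose a square $S\ni u$ with rational corners and $S-S\subset\frac s2\mathcal W$. Then $u$ is the unique minimizer $u_S$ of $G$ on $S$, and $u_S+s\partial\mathcal W$ is disjoint from $S$.

Now fix such a square and condition on $G'$. Neither $u_S$ nor $G(u_S)$ depends on $\chi$. The right side of (5) at $u=u_S$ is strictly increasing in $\chi$. So (5) holds at $u_S$ with probability zero. There are countably many squares, which proves the claim. ∎

### B.2 Location of the minimum

**Lemma B.2 (Convergence of the minimizer).** *For $s\in(0,2)$, the point $\hat u_s^k=\ell^{-1}\operatorname{argmin}_{L_s}U$ converges in law to $\hat u_s$.*

*Proof.* On $\Omega$, for $x\in L_s$,
$$|e_x|\le\omega\min(|Z_x|,1)\le\omega\sqrt{3a\eta_x}.$$
Moreover $\omega/\sqrt a\lesssim\ell^{2/3+1/100}/k\to0$. So there is a deterministic $\varepsilon_k\to0$ such that, on $\Omega$,
$$\Big|\frac{U_x-m-V_0}{a}-\eta_x-\theta_kY_k(x/\ell)\Big|\le\varepsilon_k(1+\eta_x)\qquad(x\in L_s).\tag{6}$$

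Suppose that $\theta<\infty$. By Lemma A.2 and Skorokhod's representation, we may argue as if $(Y_k,\Pi_k)$ converged almost surely. Then $\theta_kY_k$ is uniformly bounded. By (6), pixels with $\eta_x>T$ are not minimizers once $T$ is large enough. The finitely many remaining points converge to the corresponding points of $\Pi$, and their values converge to those of $X$. Uniqueness of $\hat u_s$ gives the result.

Suppose that $\theta=\infty$. By (6), on $\Omega$ and for large $k$,
$$-\frac1{\theta_k}\le\frac{U_x-m-V_0}{b}-Y_k(x/\ell)\le\frac{1+2\eta_x}{\theta_k}.$$
Cover $s\mathcal W$ by finitely many disks of a fixed small radius, centered in $s\mathcal W$. Each contains $\gtrsim\ell^2$ points of $L_s/\ell$. By (3), the minimum of $\eta_x$ over each disk is $O_{\mathbb P}(1)$.

The radius is arbitrary, and the $Y_k$ are tight in the space of continuous functions. Therefore
$$Y_k(\hat u_s^k)\le\min_{s\mathcal W}Y_k+o_{\mathbb P}(1).$$
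Lemma A.1 and uniqueness of $\hat u_s$ complete the proof. ∎

### B.3 From location to intensity

Let $\rho^\circ(s)$ be the probability that $0$ minimizes $U$ on $L_s$. Let $\rho^\circ$ be the probability that it minimizes $U$ on $E$.

**Proposition B.1 (Geometric term).** *For $s\in(0,2)$, $\ell^2\rho^\circ(s)\to\iota(s)$. Moreover, $n\rho^\circ\to\Phi$.*

*Proof.* The argument for (4) also applies on the lattice, and gives
$$\#L_\epsilon\cdot\rho^\circ(s+\epsilon)\le\mathbb P(\hat u^k_s\in\epsilon\mathcal W)\le\#L_\epsilon\cdot\rho^\circ(s-\epsilon).$$
We have $\#L_\epsilon\sim\epsilon^2\ell^2|\mathcal W|$. Lemma B.2, the portmanteau theorem and (4), applied at $s\pm\epsilon$, yield
$$\iota(s+2\epsilon)\le\liminf\ell^2\rho^\circ(s)\le\limsup\ell^2\rho^\circ(s)\le\iota(s-2\epsilon).$$
Let $\epsilon\to0$ and use the continuity of $\iota$.

Since eventually $L_{1-\beta}\subset E\subset L_{1+\beta}$, we also get $\ell^2\rho^\circ\to\iota(1)$. Thus $n\rho^\circ\to|\mathcal W|\,\iota(1)$, which equals $\Phi$ by Lemma B.1. ∎

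## C THE COLOR CONSTRAINT

We treat two arrays together: $A_x=U_x-m$ and $A_x=F(|Z_x|)$. On $\Omega$, both satisfy $|A_x-F(|Z_x|)|\le\omega$ for $\|x\|_\infty\le6\ell$.

Let $\mathcal R_A$ be the event that no neighbor of $0$ has a smaller value of $A$. For the first array, its probability is $\rho$. For the second, conditioning on $Z_0$ shows that its probability is
$$\rho_Q:=\frac1n+J .$$

Define $\rho_A^\circ$ and $\rho_A^\circ(s)$ as in Section B.3, with $A$ in place of $U$. For the second array they equal $1/n$ and $1/\#L_s$. For both arrays, $\ell^2\rho^\circ_A(s)$ converges to a continuous function $\iota_A(s)$, and $\ell^2\rho_A^\circ\to\iota_A(1)$.

Put $r=d/\sigma$ and $\bar r=\min(r,1)$. Fix $\beta\in(0,1/10)$, and set $r_0=\beta\bar r$. Split $\mathbb P(\mathcal R_A)=\rho_A^{\rm in}+\rho_A^{\rm out}$ according to whether $|Z_0|\le r_0$ or $|Z_0|>r_0$. From $k\ge\ell$, $k\ge5\sigma$ and $\ell\lesssim d$, we obtain
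$$\omega\lesssim\bar r\,\ell^{-0.99}.\tag{7}$$

### C.1 Colors close to the mean

**Lemma C.1 (Inner roots).** *If $r\ge\ell^{-1/2}$, then for both arrays*
$$\limsup\ell^2\,|\rho_A^{\rm in}-\rho_A^\circ|\le\iota_A(1-4\beta)-\iota_A(1).$$

*Proof.* By (7), $\omega=o(r_0^2)$. By (2), both $F(2r_0)-F(r_0)$ and $F(r_0)-F(r_0/2)$ eventually exceed $2\omega$.

Suppose that $\Omega$ holds and $|Z_0|\le r_0$. Any $y\in L_{1-4\beta}$ with $A_y<A_0$ has $|Z_y|\le2r_0$, so $\sigma|Z_y-Z_0|\le3\beta d$. For large $k$, it also satisfies $y\in C$ and $|y|\le(1-3\beta)d$. Hence $y$ is a neighbor of $0$. This proves
$$\rho_A^{\rm in}\le\rho_A^\circ(1-4\beta)+\mathbb P(\Omega^c).$$

Conversely, $\mathcal R_A$ occurs whenever $0$ minimizes $A$ on $E$. If in addition $\Omega$ holds and $|Z_0|>r_0$, then no $y\in E\setminus\{0\}$ has $|Z_y|\le r_0/2$. This last event has probability at most $e^{-c\ell^2r_0^3}\le e^{-c'\sqrt\ell}$. Hence $\rho_A^{\rm in}\ge\rho_A^\circ-o(\ell^{-2})$. ∎

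### C.2 Atypical colors

**Lemma C.2 (Outer roots).** *If $\inf r>0$, then $\rho_A^{\rm out}=o(\ell^{-2})$ for both arrays. If $r\to0$, then the two values of $\rho_A^{\rm out}$ differ by $o(\rho_Q)$.*

*Proof.* Condition on $Z_0=z$, and write $q=|z|>r_0$. Discarding an event of probability $o(\ell^{-2})$, we may assume that
$$\ell^{-3/4}\le q\le\sqrt{5\log\ell}.$$
Errors of this size are harmless, since $\rho_Q\ge1/n\gtrsim\ell^{-2}$.

Let $\tau=\bar r\ell^{-1/10}$, so that eventually $\tau<r_0/3$. By (2), $F'\gtrsim\ell^{-3/4-1/10}$ on $[q-\tau,q+\tau]$. So $F(q+\tau)-F(q)$ and $F(q)-F(q-\tau)$ are both $\gtrsim\bar r\ell^{-0.95}$. By (7), they eventually exceed $2\omega$.

Let $\mathcal A^\pm$ be the event that no neighbor $y$ of $0$ has $|Z_y|<q\pm\tau$. For both arrays, we have just shown that
$$\mathcal A^+\subset\mathcal R_A\subset\mathcal A^-\quad\text{on }\Omega.\tag{8}$$
Let $p_y^\pm$ be the conditional probability that $y$ is a neighbor with $|Z_y|<q\pm\tau$, and put $\Sigma^\pm=\sum_yp_y^\pm$. By independence,
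$$\mathbb P(\mathcal A^\pm\mid z)=\prod_y(1-p_y^\pm)\le e^{-\Sigma^\pm}.$$

Consider the ball of radius $r_0/3$ centered at $(1-\frac{2r_0}{3q})z$. Its points have norm at most $q-r_0/3$, and they are within $r_0$ of $z$. Any $y\in E\setminus\{0\}$ with $|y|\le d/2$ and $Z_y$ in this ball is a neighbor of $0$. There are $\gtrsim\ell^2$ such positions $y$, so
$$\Sigma^-\gtrsim\ell^2r_0^3\,e^{-(q-r_0/3)^2/2}.\tag{9}$$

*Case $\inf r>0$.* Let $\gamma=\inf r_0/3>0$ and $w=\ell^2e^{-(q-\gamma)^2/2}$. By (8) and (9),
$$\ell^2\rho_A^{\rm out}\lesssim o(1)+\ell^2\int_0^\infty q^2e^{-q^2/2}e^{-cw}\,\mathrm dq
=o(1)+e^{\gamma^2/2}\int_0^\infty q^2e^{-\gamma q}\,we^{-cw}\,\mathrm dq .$$
The factor $we^{-cw}$ is bounded, and it tends to zero for each fixed $q$. Dominated convergence proves the first claim.

*Case $r\to0$.* A neighbor has $|Z_y-z|\le r$, so eventually $p_y^\pm\le1/2$. The part of a sphere inside a ball of radius $r$ has area $O(r^2)$. On the ball of radius $r$ around $z$, we have $\phi\lesssim e^{-q^2/2+rq}$. Therefore
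$$\Sigma^+-\Sigma^-\lesssim\ell^2r^2\tau\,e^{-q^2/2+rq}.$$
Comparing with (9) gives, for large $k$,
$$\frac{\Sigma^+-\Sigma^-}{\Sigma^-}\lesssim\ell^{-1/10}e^{r\sqrt{5\log\ell}}\le\ell^{-1/11}.$$
If $\Sigma^->3\log\ell$, then $\mathbb P(\mathcal A^-\mid z)\le\ell^{-3}$. Otherwise,
$$\frac{\mathbb P(\mathcal A^+\mid z)}{\mathbb P(\mathcal A^-\mid z)}=\prod_y\Big(1-\frac{p_y^+-p_y^-}{1-p_y^-}\Big)\ge1-2(\Sigma^+-\Sigma^-)=1-o(1),$$
uniformly in $z$. In both cases,
$$\mathbb P(\mathcal A^-\setminus\mathcal A^+\mid z)\le o(1)\,\mathbb P(\mathcal A^+\mid z)+\ell^{-3}.$$
For the second array, $\mathcal A^+\subset\mathcal R_A$ always holds. Integrating over $z$ and using (8) proves the second claim. ∎

### C.3 Proof of Theorem 3.1

Since $\mathbb E[N_R]=\rho\,\#R$, it suffices to estimate $\rho$.

Suppose first that $d$ is bounded, so that $n$ is bounded. By Lemma 3.1, $\max_{x\in E}|V_x+e_x|\to0$ in probability. By (2), the gaps between the $F(|Z_x|)$, $x\in E$, are bounded below by an almost surely positive variable that does not depend on $t$. So the two arrays order $E$ in the same way with probability tending to one. Hence $\rho=\rho_Q+o(1)=(1+o(1))\rho_Q$, as claimed.

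Now let $d\to\infty$. We show that
$$\rho=\rho^\circ+J+o(\rho_Q).\tag{10}$$
The difference $\rho-\rho^\circ-J$ is the difference between the two values of
$$(\rho_A^{\rm in}-\rho_A^\circ)+\rho_A^{\rm out}.$$
Along a subsequence, either $\inf r>0$ or $r\to0$. In both cases, Lemma C.2 shows that the outer terms contribute $o(\rho_Q)$.

For the inner terms, pass to a further subsequence along which $r-\ell^{-1/2}$ has constant sign. If $r\ge\ell^{-1/2}$, apply Lemma C.1, use $\ell^{-2}\lesssim\rho_Q$, and let $\beta\to0$.

If $r<\ell^{-1/2}$, then $\rho_A^{\rm in}\lesssim r^3\le\ell^{-3/2}$ and $\rho_A^\circ\lesssim\ell^{-2}$. On the other hand,
$$\mathbb P\big(|Z_0|\ge\sqrt{2\log\ell}\big)\ge1/\ell .$$
Given such a color, the expected number of neighbors of $0$ is $\lesssim\ell^2r^3\ell^{-1}\to0$. A pixel without neighbors is a root, so $\rho_Q\ge(1-o(1))/\ell$. The inner terms are again $o(\rho_Q)$, and (10) follows.

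Proposition B.1 gives $\rho^\circ=(\Phi+o(1))/n$. Since $\Phi>0$, we have $\rho_Q\lesssim\Phi/n+J$. Inserting both facts into (10) proves the theorem. ∎

### C.4 Proof of Proposition 3.1

*(i)* Here $\inf r>0$. Apply Lemmas C.1 and C.2 to the second array, and let $\beta\to0$. This gives $\rho_Q-1/n=o(\ell^{-2})$.

*(ii)* Put $M=d^5/\sigma^3=d^2r^3$. The assumptions give $M\to\infty$, $r\sqrt{\log M}\to0$ and $d/k\le r/5\to0$. Also $1/n\asymp d^{-2}=o(1/M)$. We split the integral defining $\rho_Q$ according to $q=|z|$.

The range $q>\sqrt{4\log M}$ has Gaussian measure $o(1/M)$.

For $q\le1$, use the ball of radius $\min(q,r)/4$ that is internally tangent at $z$ to the sphere of radius $q$. As in (9), it gives $\sum_yp_y(z)\gtrsim d^2\min(q,r)^3$. This range contributes $\lesssim d^{-2}+e^{-cM}=o(1/M)$.

In the remaining range, $\phi=(1+o(1))\phi(z)$ uniformly on the ball of radius $r$ around $z$. The set $\{z':|z'|<q\}$ fills a fraction $1/2+O(r)$ of every ball of radius at most $r$ centered at $z$. Hence, uniformly,
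$$p_y(z)=(1+o(1))\,\frac{2\pi}3r^3\Big(1-\frac{|y|^2}{d^2}\Big)^{3/2}\phi(z).$$
Since $\int_D(1-|u|^2)^{3/2}\,\mathrm du=2\pi/5$ and $\max_yp_y\to0$,
$$\prod_y(1-p_y(z))=\exp\big(-(1+o(1))\mu\,\phi(z)\big),\qquad\mu=\frac{4\pi^2}{15}M .$$
For any $\mu'\asymp\mu$, the substitution $w=\mu'\phi(z)$ gives
$$\int_{1\le|z|\le\sqrt{4\log M}}\phi(z)e^{-\mu'\phi(z)}\,\mathrm dz=\frac{4\pi}{\mu'}\int q(w)e^{-w}\,\mathrm dw\sim\frac{4\pi}{\mu'}\sqrt{2\log M}.$$
Indeed, the range of $w$ exhausts $(0,\infty)$, while $q(w)/\sqrt{2\log M}$ is bounded by $\sqrt2$ and tends to one for each $w$. Take $\mu'=(1\pm\epsilon)\mu$ and let $\epsilon\to0$. We obtain
$$J\sim\rho_Q\sim\frac{15}{\pi M}\sqrt{2\log M}.\qquad∎$$

## D THE WHOLE IMAGE

*Proof of Corollary 3.1.* Tile the image by squares of side $\lfloor\min(d,k)/2\rfloor\asymp\ell$. Tile the color space by cubes of side $d/4$, using a single cube if $d=\infty$. Two pixels in the same square whose colors lie in the same cube are neighbors, so at most one of them is a root.

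Since $\sigma=O(d)$, the number of roots in a square is $\lesssim(1+\max|Z_x|)^3$, where the maximum is over that square. Its $L^2$ norm is $\lesssim(\log k)^{3/2}$. This bound also holds next to the border.

The pixels within $6k$ of the border meet $O((H+W)k/\ell^2)$ squares. The number of roots among them has $L^2$ norm
$$\lesssim\frac{(H+W)\,k(\log k)^{3/2}}{\ell^2}=o\Big(\frac{HW}{\ell^2}\Big).$$

Let $R$ be the set of remaining pixels, so that $\#R\sim HW$. Theorem 3.1 and Proposition 3.1(i) give $\mathbb E[N_R]\sim\Phi HW/n$. The count in each square is independent of the counts in all but $O(k^2/\ell^2)$ other squares. Therefore
$$\operatorname{Var}N_R\lesssim\frac{HW}{\ell^2}\cdot\frac{k^2}{\ell^2}(\log k)^3=o\Big(\frac{H^2W^2}{\ell^4}\Big).$$
Since $n\asymp\ell^2$ and $K$ is the total number of roots, $nK/(HW)\to\Phi$ in $L^2$.

If $d/k\to\lambda>0$, the condition $\sigma=O(d)$ follows from Assumption 3.1, and $n\sim k^2|\mathcal W_\lambda|$. This gives the last statement. ∎
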